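# Loss Entropy at Every Scale: Sharp PAC Bounds for Learned Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2024) proposed the entropy of the one-dimensional loss distribution as a measure of generalization. Their bounds either concern a hypothesis chosen before the data, or lose their explicit decay in the sample size when reduced to one-dimensional entropies. This paper determines what the loss distribution says about a *learned* hypothesis. We split the loss entropy into the contributions of individual scales. We then prove a PAC bound, valid for all hypotheses at once, in which the fat-shattering dimension at each scale is weighted by the loss entropy at that scale. The bound allows unbounded losses, contains the Rudelson–Vershynin bound, and can improve it by a power of the sample size. We also prove a converse for every dimension profile and every loss distribution with a finite third moment. One explicit functional gives the worst-case coefficient of $n^{-1/2}$ in the generalization error, up to universal constants in its value and in the profile.

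## 1 INTRODUCTION

Information-theoretic generalization analysis has moved toward smaller and smaller random variables: from weights (Xu & Raginsky, 2017) to tables of losses (Steinke & Zakynthinou, 2020; Hellström & Durisi, 2022) and loss differences (Wang & Mao, 2023). Dong et al. (2024) argued that the entropy of a single loss should suffice for high-probability bounds. They used this idea to support the minimum error entropy (MEE) criterion, and found that loss entropy correlates with the generalization gap.

Their theorems leave the central question open. The bound $\tilde O(\sqrt{H(L^w)/n})$ is proved for a fixed hypothesis $w$, for which Hoeffding's inequality already gives $n^{-1/2}$. The bounds for learned hypotheses involve the joint entropy of all the losses, and replacing it by a sum of one-dimensional entropies cancels the factor $1/n$. Classical uniform bounds do decay. For a bounded class with fat-shattering dimension $v$, Rudelson & Vershynin (2006) give $n^{-1/2}\int\sqrt{v(b)}\,db$. That bound, however, ignores the loss distribution.

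We ask whether loss entropy controls the generalization of a learned hypothesis, and whether another feature of the loss distribution could do better. Our contributions are as follows.

- We prove a uniform PAC bound whose main term is at most $\sum_b b\sqrt{v(b/32)\,\bar h_b/n}$ (Theorem 1). Here $\bar h_b$ is the Shannon entropy of the loss at scale $b$, up to an iterated logarithm that is independent of $n$. Applied to prediction errors, the bound covers all Lipschitz losses at once.
- We derive a supersample version that depends only on the loss tables produced by the algorithm (Theorem 2), and a version that uses only training losses (Theorem 3).
- We characterize the worst-case coefficient of $n^{-1/2}$ for each loss distribution and each dimension profile (Theorem 4). No regularity of the profile is assumed.

## 2 PRELIMINARIES

Logarithms are natural, and $c,C$ are positive universal constants. A *scale* is a number in $2^{\mathbb Z}$. The letters $b,\beta$ always denote scales. For a law $\nu$ on $\mathbb R$, put $\mathsf m(\nu)=1+\int|y|^3d\nu$.

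**Generalization Error**
Let $S=\{Z_i\}_{i=1}^n$ be i.i.d. from $\mu$, let $\mathcal W$ be countable, and let $\ell:\mathcal W\times\mathcal Z\to\mathbb R$. Write $\nu^w$ for the law of $L^w=\ell(w,Z)$ and $\hat\nu^w$ for its empirical law on $S$. The *pooled law* is $\bar\nu^w=\frac12(\nu^w+\hat\nu^w)$. We bound the generalization error $\Delta(w,S)=\int y\,d(\nu^w-\hat\nu^w)$ through the Wasserstein distance

$$\Delta^*(w,S)=\sup_{\phi\ 1\text{-Lipschitz}}\int\phi\,d(\nu^w-\hat\nu^w)\ \ge\ |\Delta(w,S)|.$$

**Supersample Setting**
The supersample $\tilde S$ has $n$ rows of two i.i.d. points. Independent fair bits $\tilde U$ select one training point in each row, and the other is the test point. The *loss table* of $w$ is the vector of its $2n$ losses. The validation error $\Delta(W,\tilde S,\tilde U)$ is the mean test loss minus the mean training loss.

**Fat-Shattering Dimension**
Points $z_1,\dots,z_d$ are $b$-shattered if there are levels $t_i$ such that, for every $A\subseteq[d]$, some $w$ has $\ell(w,z_i)\ge t_i+b$ for $i\in A$ and $\ell(w,z_i)\le t_i$ for $i\notin A$. The largest such $d$ is $v(b)$.

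**Loss Entropy at a Scale**
A $b$-bin is an interval $[ib,(i+1)b)$ with $i\in\mathbb Z$. A *$b$-pair* is a set of two $b$-bins whose indices differ by 2 or 3. For $L\sim\nu$, define

$$h_b(\nu)=\sum_{b\text{-pairs }\{I,J\}}\nu(I\cup J)\,H\big(\mathbb 1\{L\in I\}\,\big|\,L\in I\cup J\big).$$

Thus $h_b$ measures the uncertainty between losses about $b$ apart. Sharp statements also need to record how unbalanced the pairs are. For $s\in[0,\infty]$, put

$$M_s(x,y)=\min\{x,y,e^{-s}(x+y)\},\qquad \tau_b(s;\nu)=\sum_{b\text{-pairs }\{I,J\}}M_s(\nu(I),\nu(J)).$$

For a nonnegative function $V$ on scales, define

$$\bar h_b(\nu)=\Big(\int_0^\infty\!\sqrt{\tau_b(t^2;\nu)}\,dt\Big)^2,\qquad \mathcal G(\nu,V)=\int_0^\infty\!\!\int_0^\infty\Big(\sum_{b:\,V(b)>a^2}b^2\tau_b(t^2;\nu)\Big)^{1/2}dt\,da .$$

We omit $\nu$ when it is clear. Let $H_b=H(\lfloor L/b+U\rfloor\mid U)$, with $U$ independent and uniform on $[0,1]$, be the entropy of the dithered loss.

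**Lemma 1.**

*(i) $\tau_b(0)\le h_b\le\bar h_b\le\min\{2\pi,\ Ch_b\log\log(50/h_b)\}$.*

*(ii) $h_b\le16(H_{4b}-H_{8b})$ whenever these entropies are finite. In particular, $\sum_bh_b\le16H(L)$ for discrete $L$.*

*(iii) $\mathcal G(\nu,V)\le\sum_bb\sqrt{V(b)\bar h_b}$. If $V$ is finite and $V(2^mb)\le V(b)/4$ for all $b$, then this sum is at most $2m\,\mathcal G(\nu,V)$.*

## 3 MAIN THEOREMS

We first state the uniform bound, then two data-dependent versions, and finally the converse. The upper bounds use

$$\mathcal B_\beta(\nu,V)=\sum_{b<\beta}b\,h_b(\nu)+\frac{\mathcal G(\nu,V\mathbb 1_{b\ge\beta})}{\sqrt n}\ \le\ \sum_{b<\beta}b\,h_b(\nu)+\sum_{b\ge\beta}b\sqrt{\frac{V(b)\,\bar h_b(\nu)}{n}} .\tag{1}$$

### 3.1 UNIFORM BOUNDS

**Theorem 1.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*

$$\Delta^*(w,S)\le C\inf_\beta\mathcal B_\beta\big(\bar\nu^w,v(\cdot/32)\big)+C\,\mathsf m(\bar\nu^w)\sqrt{\frac{\log(2/\delta)}n}.$$

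The bound applies to the output of any algorithm, and each hypothesis pays only for its own loss distribution. Capacity at a scale costs nothing when the losses have no entropy at that scale. For losses in $[0,1]$, the estimate $\bar h_b\le2\pi$ recovers the Rudelson–Vershynin bound, which our proof does not use.

For MEE, take $\ell(w,(x,y))=y-w(x)$. Then $v$ is at most the dimension of the predictors. The entropy of the error at each scale therefore controls the generalization gap of every 1-Lipschitz function of that error.

Pooling cannot be omitted. Let $\mu$ be atomless, and let each hypothesis have loss $\beta$ except at $n$ points of its choice, where the loss is $0$. The hypothesis that chooses $S$ has gap $\beta$, although its training and test laws both have zero entropy.

### 3.2 DATA-DEPENDENT BOUNDS

Fix $\tilde S$ and the internal randomness of an algorithm. As $\tilde U$ varies, the algorithm produces at most $2^n$ loss tables. Let $\tilde v\le v$ be the fat-shattering dimension of these tables, and let $\tilde\nu^W$ be the empirical law of the realized table.

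**Theorem 2.** *For any algorithm and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\Delta(W,\tilde S,\tilde U)|\le C\inf_\beta\mathcal B_\beta\big(\tilde\nu^W,\tilde v(\cdot/32)\big)+C\,\mathsf m(\tilde\nu^W)\sqrt{\frac{\log(2/\delta)}n}.$$

The next bound requires no test losses. The preceding example shows that some additional term is then necessary.

**Theorem 3.** *Let the losses lie in $[0,1]$, and put $V=v(\cdot/128)$. With probability at least $1-\delta$, for all $w$ and $\beta\le1$,*

$$\Delta^*(w,S)\le C\Bigg[\sum_{\beta\le b\le1}b\sqrt{\frac{V(b)\bar h_b(\hat\nu^w)}n}+\beta+\frac{\log(en)}n\Big(\sum_{\beta\le b\le1}\sqrt{bV(b)}\Big)^2+\sqrt{\frac{\log(2/\delta)}n}\Bigg].$$

The proofs describe a loss table approximately, in rounds of increasing accuracy. Two observations keep the description short. First, replace the losses in each cell of a partition by one random loss from that cell. The original and the replacement have the same law, so they can differ at scale $b$ only as often as $\tau_b$ allows. Second, a leave-one-out predictor removes most of the remaining error after seeing only $O(v)$ nonzero answers.

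### 3.3 MATCHING LOWER BOUNDS

Let $V$ be a nonincreasing function from scales to nonnegative integers. Define

$$\mathrm{Gap}(\nu,V)=\sup\ \lim_{n\to\infty}\sqrt n\;\mathbb E\max_{w\in\mathcal W}\Delta(w,S).$$

The supremum runs over all problems with finite $\mathcal W$ in which $v\le V$ and $\nu^w=\nu$ for every $w$. All hypotheses then have the same risk, so empirical risk minimization attains the maximum.

**Theorem 4.** *For every such $V$ and every law $\nu$ with a finite third moment,*

$$c\;\mathcal G\big(\nu,\lfloor V(8\,\cdot)/34\rfloor\big)\ \le\ \mathrm{Gap}(\nu,V)\ \le\ C\;\mathcal G\big(\nu,V(\cdot/32)\big).$$

The lower bound holds for each individual law. Given the dimension profile, no other statistic of the loss distribution can therefore improve the coefficient of $n^{-1/2}$ beyond these constants. For polynomial profiles, Lemma 1(iii) gives a closed form.

**Corollary 1.** *Let $\nu$ be any law on $[0,1]$, and let $V(b)=\lfloor db^{-p}\rfloor$ with $p>0$ and $d\ge34\cdot8^p$. Up to factors depending only on $p$,*

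$$\mathrm{Gap}(\nu,V)\asymp\sqrt d\,\sum_bb^{1-p/2}\sqrt{\bar h_b(\nu)}.$$

## 4 EXAMPLES

### 4.1 RICH HYPOTHESIS CLASSES

Let the losses lie in $[0,1]$, with $v(b)\le db^{-p}$. Suppose that the learned hypothesis has $\bar h_b(\bar\nu^w)\le\kappa b^a$ for some $a\ge0$, and put $\epsilon=d/(\kappa n)\le1$. Taking $\beta\asymp\epsilon^{1/(p+a)}$ in (1) gives the following orders, apart from the confidence term.

| Regime | Generalization error |
|---|---|
| $p<2+a$ | $\kappa\sqrt\epsilon=\sqrt{d\kappa/n}$ |
| $p=2+a$ | $\kappa\sqrt\epsilon\,\log(e/\epsilon)$ |
| $p>2+a$ | $\kappa\,\epsilon^{(1+a)/(p+a)}$ |

For $p>2$ the distribution-free rate is $n^{-1/p}$. Any $a>0$ improves this exponent, and $a>p-2$ restores $n^{-1/2}$. The variance of the loss may stay of order one.

The last exponent is attained at finite $n$. Choose $\beta$ with $\beta^{p+a}\le1/n<(2\beta)^{p+a}$. Take $\lceil\beta^{-p}\rceil$ atoms, each of mass $\beta^{p+a}/4$, and allow all losses in $\{0,2\beta\}$ on them. Elsewhere, let the loss be $1/2$ or $1$ with equal probability, regardless of $w$. Then $v(b)\le2^{p+1}b^{-p}$. The hypothesis with loss $0$ on observed atoms and $2\beta$ on the other atoms has expected gap at least $\frac38\beta^{1+a}$. With probability tending to one, its pooled law satisfies $\bar h_b=O(b^a)$.

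Now let $H\le1$ be the total entropy of the pooled law. Lemma 1 permits $a=0$ and $\kappa=CH\log\log(50/H)$. The $\sqrt{H/n}$ law of Dong et al. thus extends to learned hypotheses when $p<2$, up to the iterated logarithm and the confidence term. For $p>2$ bounded entropy does not give this rate: the example with $a=0$ has four loss values and gap of order $n^{-1/p}$.

### 4.2 BINARY AND LONG-TAILED LOSSES

For binary losses only $b=1/2$ contributes, and $\bar h_{1/2}\asymp H(L)$. The main term of Theorem 1 becomes $\sqrt{dH(L)/n}$ for VC dimension $d$. This is the classical first-order rate (cf. Li et al., 2001).

For unbounded losses of pseudo-dimension $d$, inequality (2) below gives $\mathcal G(\nu,d)\le C\sqrt d\,\|L\|_3$. No envelope or truncation level is needed.

The iterated logarithm in Lemma 1 is necessary. Put $\epsilon=e^{-4^R}$, and take $R$ distant $b$-pairs. Give the $j$th pair total mass $\epsilon4^{-j}e^{4^j}$, of which $\epsilon4^{-j}$ lies in its lighter bin, and put the remaining mass on an isolated atom. Then $h_b\asymp R\epsilon$, whereas $\bar h_b\ge R^2\epsilon/4$.

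## 5 RELATED WORKS

Our starting point among **information-theoretic generalization bounds** is Dong et al. (2024). Hanneke & Wang (2026) study the optimal information complexity of VC learning. Chaining was combined with PAC-Bayesian arguments by Audibert & Bousquet (2007), and with mutual information by Asadi et al. (2018). Appendix B.3 follows that approach. For **minimum error entropy**, Fan et al. (2016) establish consistency results.

**Scale-sensitive uniform convergence** was developed by Alon et al. (1997), Mendelson & Vershynin (2003), and Rudelson & Vershynin (2006), whose theorem is the closest to ours. Aiyer et al. (2026) and Alon et al. (2026) obtain the optimal scale, and the optimal rate at that scale. These results are worst-case over loss distributions. We lose a constant factor in the scale and determine the dependence on the distribution. Localized and relative bounds use the mean, variance or tails of the loss (Bartlett et al., 2005; Cortes et al., 2019; Portier, 2026), and so do not distinguish the regimes of Section 4.1.

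Several **proof ideas** are borrowed. One-inclusion prediction is due to Haussler et al. (1994). Haussler (1995) used it for packing, and Bartlett & Long (1998) applied it to thresholds with gaps. Zou (2026) develops chaining for partial concept classes. Entropy between two scales is a tool of fractal geometry (Hochman, 2014; Varjú, 2019). Appendix D.3 adapts the lower bound of Fernique (1975) for stationary Gaussian processes.

## 6 CONCLUSION

The one-dimensional loss distribution affects uniform generalization by weighting the dimension at each scale with the entropy at that scale. For the coefficient of $n^{-1/2}$, the functional $\mathcal G$ is sharp for every profile and every law with a finite third moment. At finite $n$ we have shown optimality only of the exponents in Section 4.1. The constants have not been optimized for numerical use.

# Appendix

## A PREREQUISITE LEMMAS

The function $M_s$ is concave and homogeneous. It is nondecreasing, 1-Lipschitz and subadditive in each argument. The quantities $\tau_b$, $h_b$, $\mathcal G$ and $\mathcal B_\beta$ are all concave in $\nu$. The function $\tau_b(s)$ is nonincreasing, is constant on $[0,\log2]$, and satisfies $\tau_b(0)\le2\tau_b(\log4)$.

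Each bin belongs to four pairs. For any $y_0$, one bin of each $b$-pair is at distance at least $b/2$ from $y_0$. Hence

$$\tau_b(s)\le4\min\big\{e^{-s},\ \nu(|y-y_0|\ge b/2)\big\}.\tag{2}$$

*Proof of Lemma 1.* (i) A pair with masses $x\le y$ contributes

$$\Phi(x,y)=x\log\tfrac{x+y}x+y\log\tfrac{x+y}y$$

to $h_b$. The second term lies in $[x\log2,x]$, and $\int_0^\infty M_s\,ds=x+x\log\frac{x+y}x$. Thus $\tau_b(0)\le h_b\le\int_0^\infty\tau_b\le h_b/\log2$.

Monotonicity gives $t\sqrt{\tau_b(t^2)}\le\int_0^t\sqrt{\tau_b(u^2)}\,du$, so $\int\tau_b=\int2t\,\tau_b(t^2)\,dt\le\bar h_b$. Inequality (2) gives $\bar h_b\le2\pi$. Also $\int(1+t)\tau_b(t^2)\,dt\le3h_b$, so Cauchy–Schwarz on $[0,T]$ yields

$$\sqrt{\bar h_b}\le\sqrt{3h_b\log(1+T)}+\int_T^\infty2e^{-t^2/2}dt.$$

Take $T^2=\log(50/h_b)$, noting that $h_b\le4\log2$.

(ii) Halving the cells of a randomly shifted grid of width $8b$ gives

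$$H_{4b}-H_{8b}=\frac1{8b}\int\Phi\big(\nu[t-4b,t),\,\nu[t,t+4b)\big)dt.$$

For $t$ in bin $i+1$, the left interval contains bin $i$ and the right interval contains bins $i+2$ and $i+3$. Since $\Phi$ is monotone, the integral is at least $bh_b/2$. Telescoping proves the second claim.

(iii) The first claim is subadditivity of the square root. For the second, fix a residue of $\log_2b$ modulo $m$. For these scales the intervals $\frac12\sqrt{V(b)}<a<\sqrt{V(b)}$ are disjoint, so their part of the sum is at most $2\mathcal G$. $\square$

**Lemma 2.** *Two $b$-bins whose indices differ by at least 2 lie in the two bins of a $b'$-pair for some $b'\ge b$. Hence any $x\ne y$ lie in the two bins of some $b$-pair. Whenever they do, $b<|x-y|<4b$.*

*Proof.* Take the largest scale at which the indices differ by at least 2. At the next scale they differ by at most 1, so here they differ by at most 3. $\square$

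A class $\mathcal C\subseteq\{0,1,*\}^{\mathcal Q}$ shatters a set if it realizes all binary patterns on it. This defines its VC dimension.

**Lemma 3.** *Let $\mathcal Q$ be finite and let $\mathcal C$ have VC dimension at most $d$. There is a rule extending any labelled subset to a binary labelling of $\mathcal Q$, with the following property. If $\psi\in\mathcal C$ and each label $\psi(q)\ne*$ is revealed independently with probability $\rho_q$, then*

$$\sum_{q:\,\psi(q)\ne*}\rho_q\,\mathbb P(q\text{ is mislabelled})\le d.$$

*If $d=0$, no such $q$ is ever mislabelled.*

*Proof.* For $A\subseteq\mathcal Q$, consider the binary patterns that $\mathcal C$ realizes on $A$, and join those that differ in one coordinate. By Haussler et al. (1994), this graph has an orientation with out-degrees at most $d$.

To label $q\notin A$, take the patterns on $A\cup\{q\}$ that agree with the given labels. Follow the unique one if there is one, follow the head of the edge if there are two, and output 0 if there is none. If $\psi$ is binary on $A$, at most $d$ elements $q\in A$ are then mislabelled from $A\setminus\{q\}$. Take expectations over the revealed set $A$, using that $A\setminus\{q\}$ is independent of the event $q\in A$. $\square$

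Let $\Omega=[n]\times\{0,1\}$ and $N=2n$. Define $\xi\in\{\pm1\}^\Omega$ to be $+1$ at test positions and $-1$ at training positions. For a partition $\mathcal P$ of $\Omega$, let $\Pi$ be the orthogonal projection onto vectors that are constant on its cells, and put $\chi(\mathcal P)=|\Pi\xi|_2^2$.

**Lemma 4.** *$\mathbb E\exp(\chi(\mathcal P)/8)\le2^{|\mathcal P|/2}$.*

*Proof.* For every $u$, we have $\mathbb Ee^{\langle u,\xi\rangle}\le e^{|u|_2^2}$. With $G$ a standard Gaussian vector,

$$\mathbb Ee^{\chi/8}=\mathbb Ee^{\langle\Pi G,\xi\rangle/2}\le\mathbb Ee^{|\Pi G|_2^2/4}=2^{|\mathcal P|/2}.\qquad\square$$

## B PROOF OF THEOREMS 1 AND 2

Fix $\mathcal F\subseteq\mathbb R^\Omega$, and let $V(b)\le N$ be its fat-shattering dimension at $b/32$. Group the scales into blocks

$$G_{-1}=\{b:V(b)=0\},\qquad G_i=\{b:4^i\le V(b)<4^{i+1}\}\quad(i\ge0).$$

Write $\|u\|^2=N^{-1}\sum_xu(x)^2$. Below, $f\in\mathcal F$ has empirical law $\nu$.

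### B.1 PROPERTIES OF RESAMPLING

A *resampling* $g$ of $f$ on a partition $\mathcal P$ is constant on each cell, where it equals the value of $f$ at a uniformly random point of that cell. For uniform $x\in\Omega$, the variable $g(x)$ has law $\nu$. Put

$$D(\mathcal P)=\mathbb E\|f-g\|^2=2\min\big\{\|f-u\|^2:\ u\text{ constant on cells}\big\}.$$

Let $A_b$ be the set of $x$ for which the $b$-bins of $f(x)$ and $g(x)$ form a pair. Let $A_b(s)$ be the part of $A_b$ that lies in cells $P$ with $|A_b\cap P|\le e^{-s}|P|$. Note that $A_b(0)=A_b$.

**Lemma 5.** *$\mathbb E|A_b(s)|/N\le2\tau_b(s;\nu)$.*

*Proof.* Let $\nu_P$ be the law of $f$ on the cell $P$. Summing over both orders of every pair,

$$\frac{\mathbb E|A_b(s)\cap P|}{|P|}\le\sum_{(I,J)}\nu_P(I)\,\nu_P(J)\,\mathbb 1\{\nu_P(J)\le e^{-s}\}\le2\tau_b(s;\nu_P).$$

Average over cells and use concavity. $\square$

### B.2 ONE ROUND OF DESCRIPTION

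Message lengths are measured in nats. For $k\ge1$, put

$$\varepsilon_k=2^{-4k/3}\mathsf m(\nu)+\int y^2\mathbb 1\{|y|>2^{k-1}\}\,d\nu,\qquad\text{so that}\quad\sum_{k\ge1}2^k\varepsilon_k\le C\mathsf m(\nu).$$

**Lemma 6.** *For each $k\ge1$ there is a decoder, depending only on $\mathcal F$ and $k$, with the following properties. Given a partition $\mathcal P$, a public random seed and a prefix-free message, it outputs a partition $\mathcal P'$ with $|\mathcal P'|\le Ck^22^{2k/3}$. The common refinement satisfies $|\mathcal P\vee\mathcal P'|\le Ck|\mathcal P|$. For every $f\in\mathcal F$ and all $s_b\in\{0\}\cup[1,\infty]$, there is a randomized message such that*

$$\mathbb E\,\mathrm{length}\le C\sum_{i\ge0}4^i\sup_{b\in G_i}s_b+Ck|\mathcal P|+Ck^2,\tag{3}$$

$$\mathbb E\,D(\mathcal P')\le\tfrac14D(\mathcal P)+C\sum_bb^2\tau_b(s_b)+C\varepsilon_k.\tag{4}$$

*Empty blocks contribute zero to (3).*

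*Proof.* **Rounding.** Draw a resampling $g$ on $\mathcal P$, and put $\gamma=2^{-2k/3}$. Round $g$ toward zero to the grid $\{\pm(e^{j\gamma}-1):j\ge0\}\cap[-2^k,2^k]$, obtaining $\hat g$. The grid has at most $Ck2^{2k/3}$ points. The rounding error at $y$ is at most $\gamma(1+|y|)$ if $|y|\le2^k$, and at most $|y|$ otherwise. Hence $\mathbb E\|g-\hat g\|^2\le C\varepsilon_k$. Put $r=f-\hat g$.

**Questions.** For $2^{-k}\le b\le2^k$, say that a cell $P$ is *kept at $b$* if

$$|A_b\cap P|>e^{-s_b}|P|\qquad\text{and}\qquad|g-\hat g|\le b/4\ \text{ on }P.$$

Call $(x,b)$ a *site* if the cell of $x$ is kept at $b$. A site is *active* if $|r(x)|>b/2$. Every site with $x\in A_b$ is active, and every active site has $|f(x)-g(x)|>b/4$.

Each site carries 258 questions $(x,b,\sigma,t)$, with $\sigma=\pm1$ and $t\in\{jb/32:16\le j\le144\}$. The answer is $1$ if $\sigma r(x)\ge t+b/32$, is $0$ if $\sigma r(x)\le t$, and is $*$ otherwise. At inactive sites every answer is $0$.

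Fix $\hat g$ and the sites, and let $f$ range over $\mathcal F$. The answers to the questions with $b\in G_i$ form a partial class. Two questions at the same $x$ cannot be shattered, since both answers are monotone in $f(x)$ where they are binary. A shattered set of questions therefore gives distinct points that are $b/32$-shattered, where $b$ is the smallest scale among those questions. So the VC dimension is at most $4^{i+1}$, and it is zero for $i=-1$.

**Selection.** For each block $G_i$ with $i\ge0$ that has a site, put

$$U_i=\frac1N\sum_{\text{active }(x,b),\ b\in G_i}b^2 .$$

Let $u_i$ be the least power of two that is at least $\max\{U_i,4^{-k}\}$. It has $O(k)$ possible values. Active sites have $b<4|f-g|$, so

$$\sum_iu_i\le44\|f-g\|^2+(2k+1)4^{-k}.\tag{5}$$

The seed assigns an independent uniform variable to every possible question. A question with $b\in G_i$ is *selected* if its variable is below

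$$\rho=\min\Big\{1,\ \frac{\Lambda4^{i+1}b^2}{Nu_i}\Big\},\qquad\Lambda=10^5.$$

No question with $b\in G_{-1}$ is selected.

**The message.** Send $\hat g$, the list of cells kept at each scale, and the numbers $u_i$. This costs $Ck|\mathcal P|+Ck^2$, and lets the decoder identify the selected questions.

Consider a cell kept at a scale $b\notin G_{-1}$. Suppose it has $m$ selected questions at this scale, of which $j$ are at active sites. Send $j$ in unary, then these $j$ questions, then their answers. This costs at most $j\log(m/j)+Cj+C$. Given $g$, we have $\mathbb Em\le e^{s_b}\mathbb Ej$. By joint concavity of $j\log(m/j)$, the expected cost is at most $(s_b+C)\mathbb Ej+C$.

Within block $i$, the numbers $\mathbb Ej$ sum to at most $258\Lambda4^{i+1}$. A cell can be kept only if $s_b\ge1$. This proves (3).

**Decoding.** The decoder now knows every selected answer. It discards those equal to $*$ and applies Lemma 3 in each block. Among the questions at $x$ that receive label 1, it picks one with the largest $t$, called the *winner*, and sets $\hat r(x)=\sigma t$. If there is none, it sets $\hat r(x)=0$. The cells of $\mathcal P'$ are the level sets of $(\hat g,\hat r)$. Since $\hat r$ takes $O(k)$ values, both cardinality bounds hold for every message.

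**Error analysis.** A *mistake* is a question with a binary answer that receives the wrong label. Let $\eta(x)$ be the largest scale of a mistake at $x$, or $0$ if there is none. Questions with $\rho=1$ or $b\in G_{-1}$ are never mistakes. Lemma 3 and (5) give

$$\mathbb E\|\eta\|^2\le\Lambda^{-1}\,\mathbb E\sum_iu_i\le44\Lambda^{-1}D(\mathcal P)+C\varepsilon_k.\tag{6}$$

If the winner is not a mistake, then $\sigma r>t$, so $\hat r$ lies between $0$ and $r$. If it is a mistake, then $t\le4.5\eta$. At every point, therefore,

$$|r-\hat r|\le|r|+4.5\eta.\tag{7}$$

Suppose that $x\in A_b$ and that $(x,b)$ is a site. Then $\frac34b<|r(x)|<\frac{17}4b$. So some question at this site has answer 1 and threshold $t_0>|r(x)|-b/16$. There are three cases.

- That question is a mistake. Then $\eta\ge b$, and (7) gives $|r-\hat r|\le9\eta$.
- Neither that question nor the winner is a mistake. Then the winner has $t\ge t_0$, so $|r-\hat r|\le b/16$.
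- Only the winner is a mistake. Then $t\ge t_0$, so $|r-\hat r|\le2t+b/16\le9\eta+b/16$.

In all three cases $|r-\hat r|\le|f-g|/16+9\eta$.

At every other point, use (7) and $|r|\le|f-g|+|g-\hat g|$. If $f(x)\ne g(x)$, Lemma 2 gives a scale $b$ with $x\in A_b$. Since $(x,b)$ is not a site, we have $b<2^{-k}$, or $b>2^k$, or $|g-\hat g|>b/4$, or $x\in A_b(s_b)$. Hence everywhere

$$|r-\hat r|\le|f-g|/16+9\eta+\zeta,$$

where

$$\zeta=17|g-\hat g|+4\cdot2^{-k}+|f-g|\,\mathbb 1\{|f-g|>2^k\}+4\sup_bb\,\mathbb 1_{A_b(s_b)} .$$

Both $f$ and $g$ have law $\nu$, so Lemma 5 gives $\mathbb E\|\zeta\|^2\le C\varepsilon_k+C\sum_bb^2\tau_b(s_b)$. Finally, $\hat g+\hat r$ is constant on the cells of $\mathcal P'$, so

$$D(\mathcal P')\le2\|r-\hat r\|^2\le\tfrac6{256}\|f-g\|^2+486\|\eta\|^2+6\|\zeta\|^2 .$$

Since $6/256+486\cdot44/\Lambda<1/4$, inequality (6) proves (4). $\square$

### B.3 CHAINING THE ROUNDS

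**Lemma 7.** *For each integer $k_0\ge1$ there is a function $Y(\xi)\ge1$ with $\mathbb EY\le2$ such that, for all $f\in\mathcal F$, all 1-Lipschitz $\phi$ and all $\beta$,*

$$\frac1n\langle\xi,\phi(f)\rangle\le C\mathcal B_\beta(\nu,V)+\frac C{\sqrt n}\Big(2^{k_0}\mathsf m(\nu)+2^{-k_0}\log Y\Big).$$

*Proof.* Start from $\mathcal P_{k_0}=\{\Omega\}$ and run the decoders for $k>k_0$ with independent seeds. The seeds and the transcript of messages up to round $k$ determine $\mathcal P_{k-1}\vee\mathcal P_k$. This partition has at most $N_k=Ck^32^{2k/3}$ cells. Write $\chi_k$ for its value of $\chi$, and $\lambda_k$ for the length of the transcript. Define

$$Y=1+\mathbb E_{\rm seeds}\sum_{k>k_0}2^{-k}\sum_{\rm transcripts}\exp\big(\chi_k/8-N_k-\lambda_k\big).$$

Lemma 4 and Kraft's inequality give $\mathbb EY\le2$.

Now fix $\xi,f,\phi,\beta$, and encode $f$ with parameters $s_{k,b}$ to be chosen below. From here on, expectations refer to the seeds and the resamplings. The realized transcript is one term of the inner sum, so Jensen's inequality gives

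$$\mathbb E\chi_k\le8\,(\mathbb E\lambda_k+N_k+k+\log Y).\tag{8}$$

Let $g_k$ be a resampling on $\mathcal P_k$, and put $D_k=\mathbb E\|f-g_k\|^2$. Let $K$ be the least integer $K\ge k_0$ with $2^K\ge\sqrt n/\beta$. We telescope from $g_{k_0}$ to $g_K$, and then to $f$.

The vector $g_{k_0}$ is constant, so $\langle\xi,\phi(g_{k_0})\rangle=0$. The $k$th increment is constant on the cells of $\mathcal P_{k-1}\vee\mathcal P_k$. Cauchy–Schwarz therefore gives

$$\frac1n\langle\xi,\phi(g_k)-\phi(g_{k-1})\rangle\le\frac{2^k\|g_k-g_{k-1}\|^2+2^{-k}\chi_k}{\sqrt n}.$$

For the remainder, Lemmas 2 and 5 give

$$\frac1N\,\mathbb E\sum_x|f-g_K|\le8\sum_{b<\beta}b\,\tau_b(0)+\frac{D_K}\beta\le8\sum_{b<\beta}b\,h_b+\frac{2^KD_K}{\sqrt n}.$$

Multiply (4) by $2^k$ and sum over $k$, using $D_{k_0}\le2\mathsf m(\nu)$. Multiply (8) by $2^{-k}$ and sum over $k$, using (3) and $\sum_k2^{-k}N_k\le C$. We obtain

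$$\frac1n\langle\xi,\phi(f)\rangle\le C\sum_{b<\beta}b\,h_b+\frac C{\sqrt n}\Big(\Sigma+2^{k_0}\mathsf m(\nu)+2^{-k_0}\log Y\Big),$$

where

$$\Sigma=\sum_{k_0<k\le K}\Big(2^k\sum_bb^2\tau_b(s_{k,b})+2^{-k}\sum_{i\ge0}4^i\sup_{b\in G_i}s_{k,b}\Big).$$

It remains to choose the parameters so that $\Sigma\le C\sqrt n\,\mathcal B_\beta(\nu,V)$.

For $b<\beta$, take $s_{k,b}=0$. Since $\sum_{k_0<k\le K}2^k\le4\sqrt n/\beta$, these scales contribute at most $4\sqrt n\sum_{b<\beta}bh_b$. For $b\ge\beta$ in $G_{-1}$, take $s_{k,b}=\infty$, which contributes nothing.

For $i\ge0$, put $T_i(s)=\sum_{b\in G_i,\,b\ge\beta}b^2\tau_b(s)$, which is finite by (2). Let $s^{(0)}=0$ and $s^{(j)}=4^{j-1}$ for $j\ge1$. In round $k$, give all these scales the value $s^{(j)}$, where $j$ is the least index with $2^kT_i(s^{(j)})\le2^{-k}4^{i+j}$. Their contribution in round $k$ is at most

$$\sum_{j'\ge0}\min\big\{2^kT_i(s^{(j')}),\ 2^{-k}4^{i+j'}\big\},$$

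as the terms $j'=j$ and $j'=j-1$ show. Now use $\sum_{k\in\mathbb Z}\min\{2^kx,2^{-k}y\}\le4\sqrt{xy}$. The total contribution of the block is at most

$$4\cdot2^i\sum_{j\ge0}2^j\sqrt{T_i(s^{(j)})}\ \le\ 16\cdot2^i\int_0^\infty\sqrt{T_i(t^2)}\,dt .$$

Here we used that $T_i$ is nonincreasing, and constant on $[0,1/4]$. For $2^{i-1}<a<2^i$, every $b\in G_i$ has $V(b)>a^2$. The sum over $i$ is therefore at most $32\,\mathcal G(\nu,V\mathbb 1_{b\ge\beta})$. $\square$

### B.4 COMPLETING THE PROOF

Let $k_0\ge1$ be the least integer with $4^{k_0}\ge\log(2/\delta)$.

*Proof of Theorem 2.* Condition on $\tilde S$ and on the algorithm's randomness. Apply Lemma 7 to the algorithm's loss tables, with $\phi(y)=\pm y$. By Markov's inequality, $Y\le2/\delta$ with probability at least $1-\delta$. $\square$

*Proof of Theorem 1.* Hypotheses with $\mathsf m(\nu^w)=\infty$ may be discarded. Let $S'$ be the test half of the supersample, with empirical loss laws $\hat\nu'^w$. With the constant $C$ of Lemma 7, put

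$$\Xi=\sup_{w,\phi,\beta}\Big\{\int\phi\,d(\hat\nu'^w-\hat\nu^w)-C\mathcal B_\beta\big(\tilde\nu^w,v(\cdot/32)\big)-\frac{C2^{k_0}\mathsf m(\tilde\nu^w)}{\sqrt n}\Big\}.$$

Lemma 7, applied to the tables of all hypotheses, gives $\mathbb E\exp(2^{k_0}\sqrt n\,\Xi/C)\le2$. By Jensen's inequality the same holds with $\mathbb E[\Xi\mid S]$ in place of $\Xi$. So with probability at least $1-\delta$,

$$\mathbb E[\Xi\mid S]\le C2^{-k_0}\log(2/\delta)/\sqrt n.$$

We have $\mathbb E[\hat\nu'^w\mid S]=\nu^w$ and $\mathbb E[\tilde\nu^w\mid S]=\bar\nu^w$. The two subtracted terms are concave in the law. Hence $\mathbb E[\Xi\mid S]$ dominates the same supremum with $\nu^w,\bar\nu^w$ in place of $\hat\nu'^w,\tilde\nu^w$. $\square$

## C PROOF OF THEOREM 3

Work on the event of Theorem 1, and drop the superscript $w$. We may assume $\Delta^*\ge1/n$. Since the losses lie in $[0,1]$, only scales $b<1$ matter.

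By Kantorovich duality, we can couple $\bar L\sim\bar\nu$ and $\hat L\sim\hat\nu$ with $\mathbb E|\bar L-\hat L|\le\Delta^*$. For a $b$-bin $I$, let $I^+$ be $I$ extended by $b/4$ on each side. Markov's inequality gives $\bar\nu(I)\le\hat\nu(I^+)+e_I$, where $e_I\ge0$ and $\sum_Ie_I\le4\Delta^*/b$. Therefore

$$\tau_b(s;\bar\nu)\le\sum_{\{I,J\}}M_s\big(\hat\nu(I^+),\hat\nu(J^+)\big)+16\Delta^*/b.$$

Split $I^+$ and $J^+$ into six bins of width $b/4$ each, and use subadditivity of $M_s$ in each argument. By Lemma 2, each resulting couple of bins lies in a $b'$-pair with $b/4\le b'\le4b$. Each such pair is used a bounded number of times. Together with (2), this gives

$$\tau_b(s;\bar\nu)\le C\sum_{b/4\le b'\le4b}\tau_{b'}(s;\hat\nu)+\min\{16\Delta^*/b,\ 4e^{-s}\}.$$

Taking square roots and integrating,

$$\sqrt{\bar h_b(\bar\nu)}\le C\sum_{b/4\le b'\le4b}\sqrt{\bar h_{b'}(\hat\nu)}+C\sqrt{\Delta^*\log(en)/b}.$$

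Insert this into Theorem 1, using (1) with cutoff $4\beta$ and $v(b/32)\le V(b')$. We get $\Delta^*\le A+B\sqrt{\Delta^*}$, where $A$ collects the first, second and fourth terms of Theorem 3, and $B^2$ is its third term, all up to constants. Hence $\Delta^*\le2A+B^2$. $\square$

## D PROOF OF THEOREM 4

For a finite class, the central limit theorem and uniform integrability identify the limit defining $\mathrm{Gap}$. It is the expected maximum of the centered Gaussian vector with the covariance of $(L^w)_w$.

For the lower bound, it suffices to show $\mathrm{Gap}(\nu,34V(\cdot/8))\ge c\,\mathcal G(\nu,V)$ for every $V$. We then apply this to the profile $\lfloor V(8\,\cdot)/34\rfloor$.

### D.1 CONSTRUCTION

For a set $F$ of scales, put

$$T_F(s)=\sum_{b\in F}b^2\tau_b(s),\qquad\mathcal E(F)=\int_0^\infty\sqrt{T_F(t^2)}\,dt.$$

With blocks $G_i=\{b:4^i\le V(b)<4^{i+1}\}$, subadditivity gives $\mathcal G(\nu,V)\le\sum_{i\ge0}2^{i+1}\mathcal E(G_i)$.

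Fix $0<g_0<\mathcal G(\nu,V)$. Keep the best residue class of $\log_2b$ modulo 5, and then a sufficiently large finite subset of it. Its nonempty intersections with the blocks, from coarse to fine, are $F_1,\dots,F_m$. Put $V_j=4^i$ when $F_j\subseteq G_i$, put $B_j=\max F_j$, and put $B_{m+1}=0$. Then

$$\sum_j\sqrt{V_j}\,\mathcal E(F_j)\ge g_0/10,\qquad b\ge32B_{j+1}\ \text{ for all }b\in F_j.\tag{9}$$

An instance is $z=(y_0,(o_j,a_j,u_j)_{j\le m})$, with independent coordinates. Here $y_0\sim\nu$, and $o_j,a_j,u_j$ are uniform on $\{0,1,2,3\}$, on $[V_j]$ and on the circle $[0,1)$, respectively.

The *windows* of step $j$ are the intervals $[(4i+o_j)B_j,(4i+4+o_j)B_j)$, $i\in\mathbb Z$. For a window $O$, let $\nu_O$ be $\nu$ conditioned on $O$, and let $Q_O:[0,1)\to O$ be its right-continuous quantile function. If $\nu(O)=0$, let $Q_O$ be any constant in $O$.

A hypothesis is an array $\theta=(\theta_{j,a})_{j\le m,\,a\le V_j}$ with entries in a finite subset $\Theta$ of the circle, chosen below. Define

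$$y_j=Q_O(u_j-\theta_{j,a_j}\bmod1),\qquad O=\text{the window of step }j\text{ containing }y_{j-1},$$

and let $\ell(\theta,z)=y_m$. Each step resamples from $\nu$ inside a window. Thus every $y_j$ has law $\nu$, and the transition kernels do not depend on $\theta$. Moreover,

$$|y_m-y_j|\le4\sum_{j'>j}B_{j'}\le4.2B_{j+1}.\tag{10}$$

### D.2 BOUNDING THE DIMENSION

Suppose that $d$ points are $b$-shattered, and let $j$ be the number of steps $j'$ with $B_{j'}\ge b/8$. By (10), $|y_m-y_j|<b/2$. So there are upper half-lines, one for each point, such that the events "$y_j$ lies in the half-line" realize all $2^d$ patterns. If $j=0$, this forces $d=0$.

We count the patterns backward. Fix a point with half-line $H$, and let $O$ be its step-$j$ window containing the endpoint of $H$. The test $Q_O(u_j-\theta_{j,a_j})\in H$ asks whether $\theta_{j,a_j}$ lies in a fixed arc. If the test succeeds, then $y_j\in H$ exactly when $y_{j-1}\ge\inf O$. If it fails, then $y_j\in H$ exactly when $y_{j-1}\ge\sup O$. The outcomes at step $j$ thus determine half-lines for step $j-1$.

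If $d_a$ of the points have $a_j=a$, the number of joint outcomes at step $j$ is at most

$$\prod_a(1+4d_a)\le(1+4d/V_j)^{V_j}\le\exp\big(2\sqrt{dV_j}\big).$$

The $V_{j'}$ are increasing powers of four, and $y_0$ does not depend on $\theta$. Iterating gives $2^d\le\exp(4\sqrt{dV_j})$. Hence $d\le34V_j\le34V(b/8)$.

### D.3 BOUNDING THE GAP

Let $X$ be the isonormal Gaussian process on $L_2(\mu)$. Put $\Psi_j(y)=\mathbb E[y_m\mid y_j=y]$, which does not depend on $\theta$. Let $\mathcal H_j$ consist of the square-integrable functions of the coordinates up to step $j$ that have mean zero in $u_j$. These spaces are orthogonal, and the projection of $y_m$ onto $\mathcal H_j$ is

$$d_j^\theta=\Psi_j\big(Q_O(u_j-\theta_{j,a_j})\big)-\int_0^1\Psi_j(Q_O(u))\,du .$$

It depends only on the parameters of steps up to $j$.

Choose the parameters step by step, maximizing $X(d_j^\theta)$ at step $j$. The restrictions of $X$ to orthogonal spaces are independent. So the component orthogonal to all the $\mathcal H_j$ contributes mean zero, and at step $j$ we may treat the earlier parameters as fixed. Then

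$$X(d_j^\theta)=\sum_aX_a(\theta_{j,a}),\qquad X_a(\theta_{j,a})=X\big(d_j^\theta\,\mathbb 1\{a_j=a\}\big).$$

By (9), it suffices to prove

$$\mathbb E\max_{\vartheta\in\Theta}X_a(\vartheta)\ge c\,V_j^{-1/2}\,\mathcal E(F_j).\tag{11}$$

**Increments.** Let $\vartheta,\vartheta'$ have circular distance $t\in(0,1/2]$, and put $s=\log(1/t)$. Keep only the values of $u_j$ at which the shift wraps around the circle. This gives

$$\mathbb E\big(X_a(\vartheta)-X_a(\vartheta')\big)^2\ge\frac1{4V_j}\sum_O\nu(O)\int_0^t\big[\Psi_j(Q_O(1-t+u))-\Psi_j(Q_O(u))\big]^2du,$$

where the sum runs over the windows of all four offsets.

Fix $O$ and $b\in F_j$, and put $x_b=\tau_b(s;\nu_O)$. By (2), $x_b\le4t$. Also by (2), on one side of the median $Q_O(1/2)$, mass at least $x_b/8$ lies at distance at least $b/2$. Hence $Q_O(1-t+u)-Q_O(u)\ge b/2$ on a subset of $(0,t)$ of measure at least $x_b/8$. By (9) and (10), $|\Psi_j(y)-y|\le0.14b$, so the bracket is at least $b/5$ on that subset.

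Since the scales are geometric, the integral is at least $c\sum_{b\in F_j}b^2x_b$. Every $b$-pair with $b\le B_j$ lies in some window, so $\sum_O\nu(O)\tau_b(s;\nu_O)\ge\tau_b(s;\nu)$. Therefore

$$\mathbb E\big(X_a(\vartheta)-X_a(\vartheta')\big)^2\ge c\,V_j^{-1}\,T_{F_j}(\log(1/t)).\tag{12}$$

**Comparison with a tree.** Put $t_{-1}=1$ and $t_r=4^{-4^r}$ for $r\ge0$, and let

$$\Theta=\Big\{\sum_{r=0}^R2t_ri_r:\ i_r\in\mathbb Z,\ 0\le i_r<\frac{t_{r-1}}{2t_r}\Big\}.$$

Two elements whose digits first differ at position $r$ have circular distance at least $t_r$. Put $\alpha_r=\sqrt{T_{F_j}(4^r\log4)}$ for $r\le R$, and $\alpha_{R+1}=0$. With independent standard Gaussians $\gamma_{i_0\dots i_r}$, define

$$X'(\vartheta)=\sum_{r=0}^R(\alpha_r-\alpha_{r+1})\,\gamma_{i_0\dots i_r}.$$

For elements that first differ at position $r$, the increment of $X'$ has variance at most $2\alpha_r^2$. Digit $r$ has at least $\exp(c4^r)$ values, so choosing the digits greedily gives

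$$\mathbb E\max X'\ge c\sum_{r\le R}2^r(\alpha_r-\alpha_{r+1})\ge\frac c2\sum_{r\le R}2^r\alpha_r .$$

For large $R$ this is at least $c'\mathcal E(F_j)$, because $T_{F_j}$ is nonincreasing and $T_{F_j}(0)\le2T_{F_j}(\log4)$. The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected maximum. With (12), this proves (11). Letting $g_0\uparrow\mathcal G(\nu,V)$ proves the lower bound.

### D.4 COMPLETING THE PROOF

For the upper bound, put $\mathcal G_0=\mathcal G(\nu,V(\cdot/32))$ and assume that it is finite. Take any admissible problem, and let $M$ be the maximum of its limiting Gaussian vector.

Form a new problem with instances $(a,z)$, where $a$ is uniform on $[k]$. Its hypotheses are $(w_1,\dots,w_k)$, with loss $\ell(w_a,z)$. Every loss law is still $\nu$, and the dimension is at most $kV$. In this problem, $\sqrt n\max\Delta$ converges in law to $k^{-1/2}(M_1+\dots+M_k)$, where the $M_a$ are independent copies of $M$.

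For each hypothesis, Fatou's lemma gives $\liminf_n\mathcal G(\bar\nu^w,V(\cdot/32))\ge\mathcal G_0$ almost surely. Concavity bounds the expectation of the same quantity by $\mathcal G_0$. It therefore converges to $\mathcal G_0$ in probability. Also $\mathsf m(\bar\nu^w)\to\mathsf m(\nu)$ almost surely.

Apply Theorem 1 with $\delta=1/2$ and $\beta\to0$, using $\mathcal G(\cdot,kV)=\sqrt k\,\mathcal G(\cdot,V)$. Letting $n\to\infty$ shows that, with probability at least $1/2$,

$$k^{-1/2}(M_1+\dots+M_k)\le C\sqrt k\,\mathcal G_0+C\,\mathsf m(\nu).$$

Divide by $\sqrt k$ and let $k\to\infty$. The law of large numbers gives $\mathbb EM\le C\mathcal G_0$. $\square$
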